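\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{The site-disordered traveling salesman problem\\ from fixed temperature to the ground state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the finite temperature traveling salesman problem on $N$ independent random sites. Dean, Lancaster and Majumdar expressed its quenched free energy at fixed inverse temperature $\beta$ through a nonlinear integral equation. We let $\beta\ge0$ depend on $N$. For uniform sites in the $d$-dimensional cube, we prove that their formula gives $N^{-1}\E\ln Z_N$ up to $o(1)$ if and only if $\beta=o(N^{1/d})$. Throughout the range $1\ll\beta\ll N^{1/d}$ it overestimates $\E\ln Z_N$ by $(\gamma_d+o(1))\beta^d$, with an explicit constant $\gamma_d>0$. When $\beta$ is of order $N^{1/d}$, the error per site is given by a positive scaling function which joins this correction to the Beardwood--Halton--Hammersley law. The main step is an expansion of $\ln Z_N$ on compact geodesic spaces with a regular measure. It holds when the number of sites within a thermal length exceeds a power of $\ln N$, and it also covers symmetric Lipschitz potentials at fixed temperature of either sign.
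\end{abstract}

\maketitle

\section{Introduction}

An optimization problem becomes a model of statistical mechanics when its cost is read as an energy. For the traveling salesman problem (TSP) on $N$ random points of a fixed domain, two regimes have long been studied. At zero temperature, the shortest tour through $N$ uniform points of $[0,1]^d$ has mean length $(c_{\rm BHH}+o(1))N^{1-1/d}$, where $c_{\rm BHH}>0$ depends on $d$ and equals $2$ for $d=1$ \cite{bhh,steele}. At fixed temperature the links have length of order one, and the free energy was found by Dean, Lancaster and Majumdar \cite{dlm} from a functional saddle point. This paper treats the temperatures in between.

Let $X_1,\dots,X_N$ be independent sites with law $\mu$ in a domain $\D$, and let $V$ be a symmetric potential. The partition function is
\begin{equation}
Z_N=\frac1{N!}\sum_{\sigma\in\Sigma_N}\exp\Big(-\beta\sum_{i=1}^NV(X_{\sigma_i},X_{\sigma_{i+1}})\Big),\qquad \sigma_{N+1}=\sigma_1,
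\end{equation}
where $\Sigma_N$ is the permutation group. The main result of Ref.~\cite{dlm} is that, for fixed $\beta$,
\begin{equation}\label{dlm}
\frac1N\E\ln Z_N\to\Phi(\beta)=2\int\ln s\,d\mu,\qquad\text{where}\quad s(x)=\int\frac{e^{-\beta V(x,y)}}{s(y)}\,d\mu(y).
\end{equation}
The energy per site is then $-\Phi'(\beta)$. For a positive continuous symmetric kernel on a compact space, the equation for $s$ has a unique positive continuous solution \cite{sink}.

We take $\D$ to be a compact geodesic metric space and write its distance as $|x-y|$. We assume that, for some $d\ge1$, the balls satisfy $C_0^{-1}r^d\le\mu(B(x,r))\le C_0r^d$ for $0<r\le1$. Convex bodies, rings, tori and spheres are examples, with any density bounded above and away from zero. We also assume that, for some $b\ge1$,
\begin{equation}\label{hyp}
\big|\beta V(x,y)-b|x-y|\big|\le C_0,\qquad |\beta V(x,y)-\beta V(x',y)|\le C_0b|x-x'|.
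\end{equation}
The TSP potential $V=|x-y|$ satisfies this for all $\beta\ge0$, with $b=\max(1,\beta)$. Any symmetric Lipschitz potential satisfies it with $b=1$ for bounded $\beta$ of either sign, which includes the Maximum TSP. We call $1/b$ the thermal length and put
\[
M=b^d,\qquad \rho=N/M.
\]
Thus about $\rho$ sites lie within one thermal length of a given point.

The kernel $K(x,y)=e^{-\beta V(x,y)}/(s(x)s(y))$ defines a symmetric Markov operator on $L^2(\mu)$. Let $\lambda_0=1$ and $\lambda_1,\lambda_2,\ldots\in(-1,1)$ be its eigenvalues, with orthonormal eigenfunctions $e_0=1,e_1,e_2,\dots$. Define
\begin{equation}\label{defG}
g(\lambda)=\frac12\ln\frac{1+\lambda}{1-\lambda}-\frac{\lambda}{1+\lambda}\ge0,\qquad
\G=\sum_{j\ge1}g(\lambda_j),\qquad
\Theta(x,y)=\sum_{j\ge1}\frac{\lambda_j}{1+\lambda_j}e_j(x)e_j(y).
\end{equation}
Our first result gives the correction to Eq.~(\ref{dlm}) and the sample to sample fluctuations.

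\begin{theorem}\label{t1}
Under these assumptions there are $\delta,C,C_1>0$, depending only on $\D$, $\mu$ and $C_0$, such that for $N\ge C$ and $\rho\ge(\ln N)^{C_1}$,
\begin{gather}
\big|\E\ln Z_N-N\Phi(\beta)+\G\big|\le CM\rho^{-\delta},\label{mean}\\
\operatorname{Var}\Big(\ln Z_N-2\sum_i\ln s(X_i)-\frac1N\sum_{i\ne j}\Theta(X_i,X_j)\Big)\le \frac{M(\ln N)^C}{\rho}.\label{var}
\end{gather}
\end{theorem}

At fixed $\beta$ this determines $Z_N$ up to a factor that tends to one in probability. When $\beta$ grows, the correction for the Euclidean TSP becomes independent of the density of the sites. Put
\begin{equation}
\gamma_d=\int_{\mathbb R^d}g\big((1+|q|^2)^{-(d+1)/2}\big)\frac{dq}{(2\pi)^d}.
\end{equation}
For example, $\gamma_1=\sqrt2/4$ and $\gamma_2=\sqrt3/144+(9\ln3-8\ln2)/(48\pi)\approx0.0408$.

\begin{theorem}\label{t2}
Let $\D\subset\mathbb R^d$ be a convex body of volume $|\D|$, let $\mu$ have a continuous positive density on $\D$, and let $V=|x-y|$. If $\beta\to\infty$ with $\beta^d\le N/(\ln N)^{C_1}$, then
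\begin{equation}\label{second}
\E\ln Z_N=N\Phi(\beta)-\big(\gamma_d|\D|+o(1)\big)\beta^d .
\end{equation}
\end{theorem}

For uniform sites in the cube we can remove the logarithmic restriction and continue to the ground state.

\begin{theorem}\label{t3}
Let $\mu$ be uniform on $[0,1]^d$, let $V=|x-y|$, and let $\beta=\beta_N\ge0$.

(i) Equation (\ref{second}) holds whenever $\beta\to\infty$ and $\beta=o(N^{1/d})$.

(ii) There is a function $\psi:(0,\infty)\to(0,\infty)$ such that, for each $\rho_0>0$, as $\beta\to\infty$,
\begin{equation}\label{scal}
\frac1N\E\ln Z_N=\Phi(\beta)-\psi(\rho)+O(\beta^{-1/4}\ln N)\qquad\text{uniformly for }\rho=N/\beta^d\ge\rho_0 .
\end{equation}
It satisfies $\psi(\rho)\sim\gamma_d/\rho$ as $\rho\to\infty$, and $\psi(\rho)=c_{\rm BHH}\,\rho^{-1/d}+\ln\rho+O(1)$ as $\rho\to0$.

(iii) $N^{-1}\E\ln Z_N-\Phi(\beta)\to0$ if and only if $\beta=o(N^{1/d})$.
\end{theorem}

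The closest earlier work is that of Dean and Lancaster \cite{dl}. They computed the Gaussian fluctuations about the saddle point for a fixed number of equally occupied sites with a circulant cost matrix, and found the logarithmic term of $g$. They also pointed out that the simple saddle point method does not allow the temperature to scale with $N$. The second term of $g$ comes from the randomness of the sites.

Much is known rigorously at fixed temperature, mainly for permanents, where the permutation need not be a single cycle. The leading order follows from large deviation principles \cite{ldp}. McCullagh \cite{mcc} found a determinantal correction. Harchaoui, Liu and Pal \cite{hlp} obtained a limit law for two random samples, and Duan, Lyu and Powell \cite{dlp} proved a Fredholm determinant formula for continuous costs which had been conjectured by Pal (see also Ref.~\cite{trip}). For single cycles, Barvinok \cite{barv} compared the partition function with the permanent, and Divoux and Wang \cite{dw} derived determinantal asymptotics from McCullagh's estimate. The case of fixed $\beta$ in Theorem~\ref{t1} is close to these results. The sharp formulas among them concern doubly stochastic matrices with entries of order $1/N$ and a fixed spectral gap. What is new here is the range of growing $\beta$, where the entries are as large as $1/\rho$ and the gap closes.

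In Section II we thin the Markov chain $K$ and obtain an exact interpolation formula, which involves only the cost of adding one site. In Section III we compute this cost and prove Theorem~\ref{t1}. Section IV concerns low temperatures and proves Theorems~\ref{t2} and \ref{t3}. The letters $c,C$ denote positive constants, depending only on $\D,\mu,C_0$, which may change from line to line. The Bernstein, Azuma--Hoeffding and Efron--Stein inequalities are used in their standard forms \cite{blm}.

\section{The annealed chain}

\subsection{General formalism}

By Eq.~(\ref{hyp}), $\ln s$ is $C_0b$-Lipschitz. Restricting the integral for $s$ to $B(x,1/b)$ gives $s\ge cM^{-1/2}$. Substituting this back gives $s\le CM^{-1/2}$. Hence $\ln K$ is $Cb$-Lipschitz in each variable, and
\begin{equation}\label{K}
cMe^{-b|x-y|}\le K(x,y)\le CMe^{-b|x-y|}.
\end{equation}
Powers of kernels are operator powers, $I$ is the identity, and $1$ is the constant function or kernel. If each step of the chain $K$ is retained with probability $t\in(0,1]$, the retained steps form a chain with kernel
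\begin{equation}
K_t=\sum_{j\ge1}t(1-t)^{j-1}K^j,\qquad t\,\partial_tK_t=K_t-K_t^2 .
\end{equation}
Its eigenvalues are $\lambda_j(t)$, where $\lambda(t)=t\lambda/(1-\lambda+t\lambda)$. Define $\G(t)$ and $\Theta_t$ by using these eigenvalues in Eq.~(\ref{defG}), and put $\kappa_t=\max K_t\ge1$.

A tour $\sigma$ of $\omega=\{X_1,\dots,X_n\}$ is a directed Hamiltonian cycle, regarded as a set of $n$ links. For $n\ge3$ let
\[
Y_n(t)=\frac1{(n-1)!}\sum_\sigma\prod_{(x,x')\in\sigma}K_t(x,x'),\qquad D_n(t)=-\E\ln Y_n(t).
\]
Angular brackets denote the corresponding Gibbs average at fixed $\omega$. Since $Z_N=Y_N(1)\prod_is(X_i)^2$, the quantity we must find is
\[
D_N(1)=N\Phi(\beta)-\E\ln Z_N .
\]
The annealed average is $\E Y_n(t)=\int K_t^n(x,x)\,d\mu\le\kappa_t$. Jensen's inequality, applied first to the disorder and then to the uniform average over tours, gives
\begin{equation}\label{jensen}
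D_n(t)\ge-\ln\kappa_t,\qquad\text{and}\qquad D_n(t)\le n\|K_t-1\|_\infty^2\quad\text{if }\|K_t-1\|_\infty\le\tfrac12 .
\end{equation}

\subsection{Estimates for the thinned kernel}

\begin{lemma}\label{ker}
For $0<t\le1$:

(a) $\ln K_t$ is $Cb$-Lipschitz in each variable, and $K_t(x,y)\le CMe^{-ctb|x-y|}$;

(b) $K_t(x,z)K_t(z,y)\le CMK_t(x,y)$;

(c) $\kappa_t\le CM(\sqrt t+1/b)$ and $\|K_t-1\|_\infty\le CtbM^2$;

(d) $K_t(x,x)\ge cM\min(1/t,b)^{-2d-1}$;

(e) all eigenvalues of $K_t$ are at least $-1+c$.
\end{lemma}

\begin{proof}
(a) The Lipschitz bound passes to positive mixtures. By Eq.~(\ref{K}), $\int K(x,y)e^{\theta b|x-y|}d\mu(y)\le1+C\theta$ for $0\le\theta\le1/2$. Thus $K^j(x,y)\le CM(1+C\theta)^{j-1}e^{-\theta b|x-y|}$. Take $\theta=ct$ and sum over $j$.

(b) By Eq.~(\ref{K}), $K=K'+f\otimes f$ with $f=cM^{-1/2}K(z,\cdot)$ and $K'\ge0$ pointwise. Let $R=\sum_{j\ge0}(1-t)^jK^j$, and define $R'$ in the same way from $K'$. Expanding according to the first occurrence of $f\otimes f$ gives
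\[
K_t\ge t\,(R'f)\otimes(Rf),\qquad Rf=\Big(1+(1-t)\int fRf\,d\mu\Big)R'f .
\]
Here $tRf=cM^{-1/2}K_t(z,\cdot)$, so $\int fRf\,d\mu\le C/t$ by (a). Therefore $K_t\ge ct^2(Rf)\otimes(Rf)$, which is (b).

(c) Let $\mathcal E(f)=\frac12\iint K(x,y)(f(x)-f(y))^2d\mu\,d\mu$, and let $\bar f(y)$ be the average of $f$ on $B(y,1/b)$. Join $y$ to $y'$ by a geodesic and mark points along it at spacing $1/b$. The balls of radius $1/b$ about these points have bounded overlap, and $K\ge cM$ between consecutive balls. By Cauchy--Schwarz,
\begin{equation}\label{chain}
(\bar f(y)-\bar f(y'))^2\le C(1+b|y-y'|)M\mathcal E(f).
\end{equation}
Take $f=K_t(x,\cdot)$ with $f(y)=\kappa_t$. By (a), $f$ and $\bar f$ are comparable. Since $(I-K)K_t=tK-tKK_t$, we have $\mathcal E(f)\le t\kappa_t$. Let $J=\min(t^{-1/2},b)$. As $\int f\,d\mu=1$, some $y'\in B(y,J/b)$ has $f(y')\le CM/J$. Then Eq.~(\ref{chain}) gives $\kappa_t\le CM/J+C(JMt\kappa_t)^{1/2}$, and so $\kappa_t\le CM/J$.

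For any $f$ we have $\|f-\bar f\|_2^2\le C\mathcal E(f)$. With Eq.~(\ref{chain}) this gives $\operatorname{Var}_\mu f\le CbM\mathcal E(f)$, so $1-\lambda_j\ge c/(bM)$ for $j\ge1$. With $K_\perp=K-1$,
\[
K_t-1=tK_\perp+t(1-t)K_\perp\big(I-(1-t)K_\perp\big)^{-1}K_\perp .
\]
The second bound follows, because $\|K_\perp(x,\cdot)\|_2^2\le CM$.

(d) If $t\ge c/(bM^2)$, use $K_t\ge tK$. Otherwise $K_t\ge1/2$ by (c).

(e) By Eq.~(\ref{K}), $K^2=cK+(1-c)P$ with $P$ Markov. Thus $\lambda^2-c\lambda\le1-c$ for every eigenvalue of $K$, which forces $\lambda\ge-1+c$. Finally $\lambda(t)\ge\min(\lambda,0)$.
\end{proof}

Differentiation gives $t\,\partial_tg(\lambda(t))=2\lambda(t)^2/(1+\lambda(t))^2$. By (e),
$\|\Theta_t\|_2^2\le C\|K_t-1\|_2^2\le C\min(\kappa_t,\|K_t-1\|_\infty^2)$. Hence, by (c),
\begin{equation}\label{Gt}
\G(t)=2\int_0^t\|\Theta_u\|_2^2\,\frac{du}u\le C\min\Big\{M\Big(\sqrt t+\frac{\ln 2b}{b}\Big),\ (tbM^2)^2\Big\}.
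\end{equation}

\subsection{An exact interpolation}

For a tour $\sigma$ and points $y,z\in\D$, define
\begin{equation}
H(y,z)=\frac1n\sum_{(x,x')\in\sigma}\frac{K_t(x,y)K_t(z,x')}{K_t(x,x')},\qquad r(z)=\langle H(z,z)\rangle .
\end{equation}
A tour of $n+1$ sites arises in exactly one way by inserting $X=X_{n+1}$ into a link of a tour of $\omega$. Hence $Y_{n+1}/Y_n=r(X)$. On the other hand,
\[
t\,\partial_t\ln Y_n=\Big\langle\sum_{(x,x')\in\sigma}\Big(1-\frac{K_t^2(x,x')}{K_t(x,x')}\Big)\Big\rangle=n\int(1-r)\,d\mu .
\]
Averaging the two identities, we find
\begin{equation}\label{pde}
t\,\partial_tD_n+n(D_{n+1}-D_n)=n\phi_n(t),\qquad \phi_n(t)=\E\big[r(X)-1-\ln r(X)\big]\ge0 .
\end{equation}
This is in the spirit of the de Bruijn identity and of the entropy method for thinning \cite{hjk}.

Fix $3\le n_0\le N$ and put $t_0=n_0/N$. Let $\nu_t$ be the pure birth process that starts from $n_0$ at time $t_0$ and jumps from $n$ to $n+1$ at rate $n/t$. It is a sum of $n_0$ independent geometric variables of mean $t/t_0$. Thus $\E\nu_t=tN$ and $\operatorname{Var}\nu_1\le N/t_0$, and $|\nu_t-tN|>utN$ has probability at most $2e^{-cun_0}$ for $u\ge1/2$. Lemma~\ref{ker}(a,b) gives the crude bounds
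\begin{equation}\label{crude}
|\ln K_t|\le Cb,\qquad |\ln Y_n|\le Cbn,\qquad e^{-Cb}\le H(z,z)\le CM .
\end{equation}
They justify Dynkin's formula, which turns Eq.~(\ref{pde}) into
\begin{equation}\label{flow}
\E D_{\nu_1}(1)=D_{n_0}(t_0)+\int_{t_0}^1\E\big[\nu_t\phi_{\nu_t}(t)\big]\frac{dt}t .
\end{equation}

\subsection{Stability of the integral equation}

The next lemma requires no spectral gap at the eigenvalue $1$.

\begin{lemma}\label{stab}
Let $P$ be a Markov kernel with $P^2\ge\theta P$ as measures, where $0<\theta\le1$. Let $S>0$ be bounded above and away from zero. If $|\ln S-\ln P(1/S)|\le\epsilon\le\theta/6$ everywhere, then $|\ln S|\le C\epsilon/\theta$.
\end{lemma}

\begin{proof}
Let $a=\inf S$. By Jensen's inequality, at every point,
\[
1\le P(1/S)\cdot PS\le e^{2\epsilon}S\cdot P^2(1/S)\le e^{3\epsilon}S\big(\theta S+(1-\theta)/a\big).
\]
Letting $S$ approach $a$ gives $a^2\ge1-3\epsilon/\theta$. Also $\sup S\le e^\epsilon/a$.
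\end{proof}

\section{The quenched calculation}

\subsection{General formalism}

In this section $N$ is large, and we write
\[
k=K_t,\qquad \ell=\ln N,\qquad W=\ell^2\min(1/t,b),\qquad \eps=(M/n)^{1/2}.
\]
The notations $A\prec A'$ and $A=O_*(A')$ both mean $|A|\le W^CA'$. Our aim is the following evaluation of the cost of one more site.

\begin{proposition}\label{cav}
There is a constant $C_2$ such that, if $0<t\le1$, $n\le2N$ and $\eps\le W^{-C_2}$, then
\[
\E\Big(\ln r(X)-\frac2n\sum_{i\le n}\Theta_t(X_i,X)\Big)^2\prec\eps^4,\qquad
\phi_n(t)=\frac2n\|\Theta_t\|_2^2+O_*(\eps^3).
\]
\end{proposition}

These hypotheses are in force until Section III\,F. The exponents hidden in $\prec$ do not depend on $C_2$, which is chosen larger than all of them. A quantity is \emph{negligible} if it is at most $Ce^{-c\ell^2}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We may intersect $N^C$ such events. We may also ignore their complements when averaging quantities bounded by $N^C$.

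Let $\mu_n$ be the empirical measure of $\omega$, and put
\[
Tf=\int k(\cdot,y)f(y)\,d\mu(y),\qquad T_nf=\int k(\cdot,y)f(y)\,d\mu_n(y),\qquad \zeta=T_n1-1 .
\]
Call $\omega$ \emph{regular} if every ball of radius $1/b$ contains between $c\eps^{-2}$ and $C\eps^{-2}$ sites, and
\begin{equation}\label{reg}
\|\zeta\|_\infty\le C\ell\sqrt{\kappa_t/n}\prec\eps,\qquad
\sup_{y,z}\Big|\int k(z,x)k(x,y)\,d(\mu_n-\mu)(x)\Big|\le C\ell M\eps .
\end{equation}
By Bernstein's inequality on a net of mesh $N^{-C}$ and by Lemma~\ref{ker}(a), $\omega$ is regular w.o.p. We fix a regular $\omega$ until the last paragraph of Section III\,D, and probabilities refer to the tour.

Let $U_z=B(z,W/b)$. This ball contains $O_*(\eps^{-2})$ sites. It is all of $\D$ if $t\le1/b$, and in any case $k(z,\cdot)$ is negligible outside it. The integrand in Eq.~(\ref{reg}) is therefore negligible unless $|y-z|\le2W/b$. Summing over the sites $y$ gives
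\begin{equation}\label{nys}
\|(T_n-T)T_nf\|_\infty\prec\eps\|f\|_\infty .
\end{equation}
We use this to pass between $T_n$ and $T$, as in Anselone's theory of integral equations \cite{ans}.

For $x\in B(z,1/b)$, Lemma~\ref{ker}(a,d) gives $k(x,z)\ge MW^{-C}$ and shows that $k(x,\cdot)$ and $k(z,\cdot)$ are comparable. Keeping only these sites in the sums, we get
\begin{equation}\label{low}
H(z,z)\ge W^{-C}\quad\text{for every tour},\qquad T_n^2\ge W^{-C}T_n\quad\text{as kernels}.
\end{equation}
In particular Lemma~\ref{stab} applies to $Pf=T_nf/T_n1$, with $\theta=W^{-C}$.

\subsection{Cutting and reassembling a tour}

We first show that $H$ approximately factorizes. The tool is a random marking of links, similar to Nummelin's splitting of a Markov chain \cite{num}. Let $f_i\ge0$ be finitely many functions whose sum $f$ satisfies $f(x)f(x')\le k(x,x')$. Given the tour, each link $(x,x')$ independently receives the mark $(i,j)$ with probability $f_i(x)f_j(x')/k(x,x')$, and is otherwise unmarked.

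Let $m_{ij}$ count the marks $(i,j)$, and let $\Gamma_{ij}$ be its mean given the tour. By Bernstein's inequality, w.o.p.
\begin{equation}\label{bern}
|m_{ij}-\Gamma_{ij}|\le\ell\sqrt{\Gamma_{ij}}+\ell^2 .
\end{equation}
The same bound holds for the sum over any fixed set of pairs $(i,j)$.

Cut the $m=\sum m_{ij}$ marked links. If $(x,x')$ has the mark $(i,j)$, label the loose end at $x$ by $i$ and the one at $x'$ by $j$. For $m\ge1$ this leaves $m$ pieces, each with two labeled ends. A piece may consist of a single site. Let $m_i$ be the number of ends labeled $i$, and let $m_i(\pi)\le2$ be their number on the piece $\pi$.

The weight of a marked tour has a factor $k-f\otimes f$ for each unmarked link and a factor $f_i(x)$ for each labeled end. Since $k$ is symmetric, this weight does not change when pieces are reordered or reversed. Given the pieces, their cyclic order is therefore uniform, and their orientations are independent and uniform. For $m\ge2$ it follows that
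\begin{equation}\label{pm}
\E[m_{ij}\mid\text{pieces}]=\frac{m_im_j-\sum_\pi m_i(\pi)m_j(\pi)}{4(m-1)}=\frac{m_im_j}{4m}+O(1).
\end{equation}
The last expression is also correct for $m\le1$, with $0/0=0$. Exchanging two pieces, or reversing one, changes $m_{ij}$ by at most $4$. We reveal the order and the orientations one at a time and apply the Azuma--Hoeffding inequality. This gives, w.o.p.,
\begin{equation}\label{pc}
m_{ij}=\frac{m_im_j}{4m}+O(\ell\sqrt m).
\end{equation}

\begin{lemma}\label{fac}
Put $S(z)=H(z,z)^{1/2}$. For any $y,z\in\D$ the following hold w.o.p.

(a) $H(z,z)\prec1$, and the links with an endpoint outside $U_z$ contribute $O_*(\eps^2)$ to $H(z,z)$.

(b) $k(y,z)\,|H(y,z)-S(y)S(z)|\prec M\eps$.
\end{lemma}

\begin{proof}
(a) Let $A_0=U_z$. If $U_z\ne\D$, then $W=\ell^2/t$. In that case, for $u=W/b,2W/b,4W/b,\dots$, divide the annulus $u<|x-z|\le2u$ into $O(t^{-d})$ sets of diameter at most $c'tu$, with $c'$ a small constant. This produces sets $A_1,\dots,A_J$ with $J\prec1$. If $x,x'$ lie in the same one of them, Lemma~\ref{ker}(a,d) gives
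\[
\frac{k(x,z)k(z,x')}{k(x,x')}\le N^Ce^{-ctbu}\le N^Ce^{-c\ell^2}.
\]
Use the marking $f_i=cM^{-1/2}k(z,\cdot)\mathbf 1_{A_i}$, which is allowed by Lemma~\ref{ker}(b). Then $\sum\Gamma_{ij}=c^2\eps^{-2}H(z,z)$, and $\Gamma_{ii}$ is negligible for $i\ge1$.

If $m_i\ge3$, then Eq.~(\ref{pm}) shows that the conditional mean of $m_{ii}$ is at least $m_i(m_i-2)/(4n)\ge3/(4n)$. Hence w.o.p. $m_i\le2$ for all $i\ge1$, so at most $2J$ marked links have an endpoint outside $U_z$. Each site carries at most two ends, so $m_0\prec\eps^{-2}$ and $m\prec\eps^{-2}$. Both claims now follow from Eq.~(\ref{bern}).

(b) Use $f_1=\alpha k(y,\cdot)$ and $f_2=\alpha k(z,\cdot)$, with $\alpha^2=ck(y,z)/M^2$. This is allowed by Lemma~\ref{ker}(b), applied twice for the cross terms. Put
\[
\tau=n\alpha^2=c\eps^{-2}k(y,z)/M\le C\eps^{-2}.
\]
Then $\Gamma_{11},\Gamma_{12},\Gamma_{21},\Gamma_{22}$ equal $\tau$ times $H(y,y),H(y,z),H(z,y),H(z,z)$, respectively. By (a) and Eq.~(\ref{bern}), $m_{11}+m_{22}\prec1+\tau$. By Eq.~(\ref{pc}), $m\le2(m_{11}+m_{22})+C\ell\sqrt m$, so $m\prec1+\tau$. Equations (\ref{bern}) and (\ref{pc}) now give
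\[
\Gamma_{ij}\prec1+\tau,\qquad \Gamma_{ij}=\frac{m_im_j}{4m}+O_*(\sqrt{1+\tau}),\qquad
\Gamma_{12}^2-\Gamma_{11}\Gamma_{22}\prec(1+\tau)^{3/2}.
\]
If $\tau\ge1$, divide the last bound by $\Gamma_{12}+\sqrt{\Gamma_{11}\Gamma_{22}}$, which is at least $\tau W^{-C}$ by Eq.~(\ref{low}). If $\tau<1$, use the first bound. In both cases $\Gamma_{12}-\sqrt{\Gamma_{11}\Gamma_{22}}\prec\sqrt{1+\tau}\prec\eps^{-1}$, which is (b).
\end{proof}

\subsection{Reinserting a site}

A second relation comes from the fact that each site is visited once.

\begin{lemma}\label{ins}
For each $z\in\D$ there is a function $\Delta$ of the tour, with $\langle\Delta\rangle=0$ and $\Delta\prec1$, such that w.o.p. $\Delta\prec\eps$ and
\begin{equation}\label{sd}
H(z,z)=\frac1n\sum_{y\in\omega\cap U_z}k(y,z)\frac{H(y,z)}{H(y,y)}+\Delta+O_*(\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $y^+$ be the successor of the site $y$. Then $H(z,z)=\sum_{y\in\omega}\xi_y$, where
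\[
\xi_y=\frac{k(y,z)k(z,y^+)}{n\,k(y,y^+)}\in[0,C\eps^2].
\]
Let $\sigma^y$ be the tour that skips $y$, and define $H^y$ from $\sigma^y$, still with the prefactor $1/n$. Given $\sigma^y$, the site $y$ lies in the link $(x,x')$ with probability proportional to $k(x,y)k(y,x')/k(x,x')$. The conditional mean of $\xi_y$ is therefore
\[
\bar\xi_y=\eps^2\,\frac{M^{-1}k(y,z)H^y(y,z)}{H^y(y,y)} .
\]
This fraction is at most $C$, and its denominator is at least $W^{-C}$, as in Eq.~(\ref{low}). By Lemma~\ref{ker}(b), each link contributes $O(\eps^2)$ to its numerator and to its denominator. Changing a bounded number of links thus changes $\bar\xi_y$ by $O_*(\eps^4)$. In particular we may replace $H^y$ by $H$ at this cost. Together with Lemma~\ref{fac}(a), this gives Eq.~(\ref{sd}) with $\Delta=\sum_{y\in\omega\cap U_z}(\xi_y-\bar\xi_y)$.

To bound $\Delta$ we use Chatterjee's exchangeable pair argument \cite{chat}. Let $\Delta_y$ be the value of $\Delta$ after $y$ is reinserted into $\sigma^y$ independently, with its conditional law. It has the same law as $\Delta$, and $\Delta-\Delta_y\prec\eps^2$ by the preceding paragraph. For an integer $j\ge1$,
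\[
\langle\Delta^{2j}\rangle=\sum_{y\in\omega\cap U_z}\big\langle(\xi_y-\bar\xi_y)(\Delta^{2j-1}-\Delta_y^{2j-1})\big\rangle\le jW^C\eps^2\langle\Delta^{2j-2}\rangle .
\]
Thus $\langle\Delta^{2j}\rangle\le(jW^C\eps^2)^j$. Markov's inequality with $j=\lceil\ell^2\rceil$ finishes the proof.
\end{proof}

\subsection{The cost of one more site}

We now prove Proposition~\ref{cav}. Insert Lemma~\ref{fac}(b) into Eq.~(\ref{sd}) and divide by $S(z)$. This gives, w.o.p.,
\[
S(z)=T_n(1/S)(z)+O_*(\eps),\qquad W^{-C}\le S(z)\le W^C .
\]
So the equation of Ref.~\cite{dlm} holds approximately for a typical individual tour. These statements hold simultaneously on $\omega$ and at any one further point. Lemma~\ref{stab} on this finite set gives $S-1\prec\eps$. Hence, for any $y,z\in\D$, w.o.p.
\begin{equation}\label{near}
H(z,z)-1\prec\eps,\qquad k(y,z)\big(H(y,z)-1\big)\prec M\eps .
\end{equation}
In particular $\eta=r-1$ satisfies $\|\eta\|_\infty\prec\eps$.

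Gibbs averages can be found to one more order. Return to the marking used for Lemma~\ref{fac}(b). Reversal of the tour shows that $\langle H(y,z)\rangle=\langle H(z,y)\rangle$. Since $m_1-m_2=2(m_{11}-m_{22})$, Eq.~(\ref{pm}) gives
\[
\tau\big\langle H(y,y)+H(z,z)-2H(y,z)\big\rangle=\Big\langle\frac{(m_{11}-m_{22})^2}{m}\Big\rangle+O(1),
\]
where the last average includes the marks. By Eqs.~(\ref{bern}) and (\ref{near}), w.o.p.
\[
m_{11}-m_{22}\prec\tau\eps+\sqrt\tau+1\prec\sqrt{1+\tau},\qquad 1+\tau\prec1+m .
\]
The average is therefore $O_*(1)$, and
\begin{equation}\label{mid}
k(y,z)\big\langle H(y,z)-H(y,y)\big\rangle=\tfrac12k(y,z)\big(\eta(z)-\eta(y)\big)+O_*(M\eps^2).
\end{equation}
By Eq.~(\ref{near}), w.o.p. each summand of Eq.~(\ref{sd}) equals $k(y,z)[1+H(y,z)-H(y,y)]+O_*(M\eps^2)$. Average Eq.~(\ref{sd}), using Eq.~(\ref{mid}), $\langle\Delta\rangle=0$ and $\zeta\eta\prec\eps^2$. We obtain, uniformly on $\D$,
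\[
\eta+T_n\eta=2\zeta+O_*(\eps^2).
\]
Applying $T_n-T$ and using Eq.~(\ref{nys}) gives $(T_n-T)\eta=2(T_n-T)\zeta+O_*(\eps^2)$. Therefore
\begin{equation}\label{lin}
(I+T)\eta=2\zeta-2(T_n-T)\zeta+O_*(\eps^2).
\end{equation}

Finally we average over $\omega$. We have $(T_n-T)\zeta(z)=n^{-2}\sum_{i,j}h(X_i,X_j)$, where
\[
h(x,y)=k(z,x)k(x,y)-k(z,x)-K_t^2(z,y)+1
\]
has mean zero in each variable. The terms $i\ne j$ have total second moment at most $2n^{-2}\|h\|_2^2\le C\eps^4$. For regular $\omega$ the terms $i=j$ contribute $O(\eps^2)$. By Lemma~\ref{ker}(e), $(I+T)^{-1}$ has norm at most $C$ on $L^2(\mu)$, and
\[
\eta_0:=2(I+T)^{-1}\zeta=\frac2n\sum_i\Theta_t(X_i,\cdot).
\]
So Eq.~(\ref{lin}) gives $\E\|\eta-\eta_0\|_2^2\prec\eps^4$. The irregular $\omega$ contribute negligibly, by Eq.~(\ref{crude}) and $\|\eta_0\|_2^2\le CM$. Also $\E\|\eta_0\|_2^2=4n^{-1}\|\Theta_t\|_2^2\le C\eps^2$. For regular $\omega$ we have $\ln r=\eta+O_*(\eps^2)$ and $r-1-\ln r=\eta^2/2+O_*(\eps^3)$. Both statements of Proposition~\ref{cav} follow. \qed

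\subsection{A rough bound}

To start the interpolation we need an estimate with no factor $W^C$. We obtain it by comparing tours with all permutations, following the idea of Ref.~\cite{barv}.

\begin{lemma}\label{rough}
Under the hypotheses of Proposition~\ref{cav}, if $t\le1/2$, then $|D_n(t)|\le C\ell^3\kappa_t$.
\end{lemma}

\begin{proof}
The lower bound on $D_n$ follows from Eq.~(\ref{jensen}). For the upper bound, Eq.~(\ref{crude}) allows us to consider only regular $\omega$.

Let $s_n=1+u$ be the positive solution of $s_n=T_n(1/s_n)$. Lemma~\ref{stab} gives $u\prec\eps$. Hence $v:=u+T_nu=\zeta+O(\|u\|_\infty^2)$. The series for $K_t$ gives $(I+K_t)^{-1}=I-\frac12K_{2t}$, whose norm on bounded functions is at most $3/2$. Now
\[
(I+T)T_nu=T_nv+(T-T_n)T_nu .
\]
By Eq.~(\ref{nys}), $\|u\|_\infty\le C\|v\|_\infty+W^C\eps\|u\|_\infty$, and so $\|u\|_\infty\le C\|\zeta\|_\infty$. By symmetry, $\int v\,d\mu_n=\int(2+\zeta)u\,d\mu_n$. Equation (\ref{reg}) then gives
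\[
2\sum_i\ln s_n(X_i)=\Xi+O(\ell^2\kappa_t),\qquad \Xi=\frac1n\sum_{i,j}\big(k(X_i,X_j)-1\big).
\]
The diagonal part of $\Xi$ is bounded by $\kappa_t$, and the rest has second moment at most $2\kappa_t$. Thus $\E|\Xi|\le C\kappa_t$.

The matrix $k(X_i,X_j)/(n\,s_n(X_i)s_n(X_j))$ is doubly stochastic. By the theorem of Egorychev and Falikman \cite{vdw}, its permanent is at least $n!/n^n$. Therefore $\Pi=\operatorname{per}[k(X_i,X_j)]/n!$ satisfies
\[
\ln\Pi\ge-\Lambda,\qquad\Lambda=|\Xi|+C\ell^2\kappa_t .
\]

Write $\Pi=\sum_j\Pi_j$, where $\Pi_j$ comes from the permutations with $j$ cycles, so that $\Pi_1=Y_n/n$. Since $\omega$ is regular and $\D$ is geodesic, the graph joining sites within distance $3/b$ is connected. A permutation with several cycles thus has two such sites in different cycles. Exchanging their successors merges the two cycles and changes the weight by a bounded factor. Each resulting permutation has at most $n^2$ preimages, so $\Pi_j\le Cn^2\Pi_{j-1}$.

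The mean weight of any one cycle is at most $\kappa_t$. Hence $\Pi^*=\sum_j2^j\Pi_j$ satisfies
\[
\E\Pi^*\le\frac1{n!}\sum_{\pi\in\Sigma_n}(2\kappa_t)^{\#\text{cycles}(\pi)}=\prod_{i=1}^n\Big(1+\frac{2\kappa_t-1}i\Big)\le(en)^{2\kappa_t}.
\]
The terms with $j>j_*=\lceil\log_2(2\Pi^*/\Pi)\rceil$ make up at most half of $\Pi$. So $\Pi\le n^{Cj_*}Y_n$, and
\[
-\ln Y_n\le\Lambda+C\ell j_*\le C\ell\big(\Lambda+\ln(1+\Pi^*)\big).
\]
The right side has mean at most $C\ell^3\kappa_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

Let $a>0$ be a small constant, and take $C_1$ so large that $\ell^{12}\le\rho^a$. Choose
\[
n_0=\lceil N\rho^{-a}\rceil\quad\text{if }b\ge\rho^a,\qquad n_0=\lceil N\rho^{-1/2}\rceil\quad\text{if }b<\rho^a .
\]
In both cases $n_0\ge\sqrt N$. For $t_0\le t\le1$ and $tN/2\le n\le2tN$ we have $W\le\rho^{2a}$ and $\eps\le(2/(t\rho))^{1/2}\le2\rho^{-1/4}$. Proposition~\ref{cav} therefore applies if $a$ is small, and it gives
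\[
n\phi_n(t)=2\|\Theta_t\|_2^2+O\big(M\rho^{Ca}(t\rho)^{-1/2}\big).
\]
The other values of $\nu_t$ contribute negligibly to Eq.~(\ref{flow}), by Eq.~(\ref{crude}) and the tail bound for $\nu_t$.

Since $\Theta$ has mean zero, the proposition at $t=1$ also gives $|D_{n+1}(1)-D_n(1)|\le\ell^C/\rho$ for $N/2\le n\le2N$. Replacing $\E D_{\nu_1}(1)$ by $D_N(1)$ thus costs at most $\ell^C\rho^{-1}(N/t_0)^{1/2}=\ell^CMn_0^{-1/2}$. Equations (\ref{flow}) and (\ref{Gt}) now yield
\[
|D_N(1)-\G|\le|D_{n_0}(t_0)|+\G(t_0)+CM\rho^{Ca-1/4}.
\]

It remains to bound the first two terms on the right. If $b\ge\rho^a$, they are at most $C\ell^3M\rho^{-a/2}\le CM\rho^{-a/4}$, by Lemma~\ref{rough}, Lemma~\ref{ker}(c) and Eq.~(\ref{Gt}). If $b<\rho^a$, then $t_0bM^2\le\rho^{-2/5}$ for small $a$, and they are at most $CM\rho^{-3/10}$, by Lemma~\ref{ker}(c) and Eqs.~(\ref{jensen}) and (\ref{Gt}). This proves Eq.~(\ref{mean}) with $\delta=a/4$.

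The variable in Eq.~(\ref{var}) is $\ln Y_N(1)-N^{-1}\sum_{i\ne j}\Theta(X_i,X_j)$. It differs from a function of $X_1,\dots,X_{N-1}$ by
\[
\ln r(X_N)-\frac2N\sum_{i<N}\Theta(X_i,X_N).
\]
By Proposition~\ref{cav} with $n=N-1$, this has second moment at most $\ell^C\rho^{-2}$. The Efron--Stein inequality bounds the variance by $N\ell^C\rho^{-2}=M\ell^C/\rho$. \qed

\section{Low temperature behavior}

From now on $V=|x-y|$ is the Euclidean distance and $b=\beta\ge1$. We write $\alpha_d=\int_{\mathbb R^d}e^{-|u|}du$.

\subsection{The correction of order $\beta^d$}

We prove Theorem~\ref{t2}. By Theorem~\ref{t1} it suffices to show that $\beta^{-d}\G\to\gamma_d|\D|$. Let $p$ be the density of $\mu$. Let $P$ be convolution on $\mathbb R^d$ with $e^{-|u|}/\alpha_d$, whose Fourier transform is $\hat\lambda(q)=(1+|q|^2)^{-(d+1)/2}$.

Fix an interior point $x$. The functions $u\mapsto\beta^{d/2}s(x+u/\beta)/\sqrt{\alpha_dp(x)}$ are uniformly Lipschitz and are bounded above and away from zero. By dominated convergence, any locally uniform limit $S$ satisfies $S=P(1/S)$. Since $P^2\ge cP$, Lemma~\ref{stab} gives $S=1$. Thus
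\[
\beta^{-d}p(x)K(x+u/\beta,x+v/\beta)\to e^{-|u-v|}/\alpha_d .
\]
Using Eq.~(\ref{K}) for domination, we get $\beta^{-d}\operatorname{Tr}K^j\to|\D|(2\pi)^{-d}\int\hat\lambda^j\,dq$ for every $j\ge2$. By polynomial approximation,
\begin{equation}\label{weyl}
\beta^{-d}\sum_{j\ge1}\lambda_j^2f(\lambda_j)\to|\D|\int\hat\lambda^2f(\hat\lambda)\frac{dq}{(2\pi)^d}
\end{equation}
for every continuous $f$ on $[-1+c,1]$. For fixed $t>0$, the function
\[
g(\lambda)-g(\lambda(t))=2\lambda^2\int_t^1\frac{u\,du}{(1-\lambda+2u\lambda)^2}
\]
has the form $\lambda^2f(\lambda)$. So Eq.~(\ref{weyl}) gives the limit of $\beta^{-d}(\G-\G(t))$, and this limit increases to $\gamma_d|\D|$ as $t\downarrow0$. By Eq.~(\ref{Gt}), $\limsup_\beta\beta^{-d}\G(t)\le C\sqrt t$. Theorem~\ref{t2} follows. \qed

\subsection{The thermodynamic limit in the cube}

Let $\mu$ be uniform on $[0,1]^d$. We prove Eq.~(\ref{scal}) by adding an entropy estimate to the classical subdivision of the cube \cite{bhh,steele}. First we show that
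\begin{equation}\label{Phi}
\Phi(\beta)=\ln(\alpha_d\beta^{-d})+O(1/\beta).
\end{equation}
Let $w(x)=\int_\D e^{-\beta|x-y|}dy$. Jensen's inequality gives $\Phi=\iint K\ln(s\otimes s)\le\ln\int w$. The kernel $e^{-\beta|x-y|}$ is positive definite, so Cauchy--Schwarz for the functions $1$ and $1/s$ gives $(\int w/s)^2\le\int w$. By Jensen's inequality again, $\Phi\ge2\int\ln w-\ln\int w$. Finally $w(x)\beta^d/\alpha_d$ is bounded away from zero and equals $1-O(e^{-\beta\operatorname{dist}(x,\partial\D)/2})$. This proves Eq.~(\ref{Phi}).

Now measure distances in thermal lengths. Write $|\sigma|$ for the length of a tour, and put $F(\omega)=\ln\sum_\sigma e^{-|\sigma|}$, with $F=0$ if $\omega$ has at most one site. Let $A(L,n)$ be the mean of $F$ for $n$ uniform sites in $[0,L]^d$. Then $\E\ln Z_N=A(\beta,N)-\ln(N-1)!$.

Inserting a site never shortens a tour. Inserting it after the nearest old site adds at most twice the distance to that site. Hence
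\begin{equation}\label{add}
|A(L,n+1)-A(L,n)|\le\ln(n+1)+CL(n+1)^{-1/d}.
\end{equation}

Fix $\rho\ge\rho_0$. In this subsection constants may depend on $\rho_0$, but not on $\rho$. Let $R$ be large, let $J\ge1$ be an integer, and put $L=JR$ and $N=\lfloor\rho L^d\rfloor$. Divide $[0,L]^d$ into $J^d$ boxes $Q$ of side $R$.

\begin{lemma}\label{box}
For $N$ uniform sites in $[0,L]^d$,
\[
\Big|\E F(\omega)-\sum_Q\E F(\omega\cap Q)\Big|\le CNR^{-1/4}\ln(\rho R^d).
\]
\end{lemma}

\begin{proof}
\emph{Lower bound.} Order the boxes along a path of adjacent boxes. For each two successive nonempty boxes, choose a site $x$ in one and a site $y$ in the other, depending only on $\omega$. Given a tour in each box, exchange the successors of each chosen pair in turn. This map is injective and produces a single tour. Each exchange adds at most $2|x-y|$ to the length.

The total addition is at most $CRJ^d$, which is at most $CN/R$ if $d\ge2$. If $d=1$, choose the closest pairs. They bound the gaps that contain box boundaries, so the mean addition is at most $CJL/N\le CN/R$.

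\emph{Mean length.} The same construction with boxes of side between $1$ and $2$ gives
\[
F(\omega)\ge\sum\ln(n_Q-1)!-CN\ge N\ln\rho-CN .
\]
Here the $n_Q$ are the nonzero occupation numbers of these small boxes, and we used the convexity of $n\ln n$. Integrating over the sites one at a time gives $\E\sum_\sigma e^{-|\sigma|/2}\le(C\rho)^N$. Since $\frac12\langle|\sigma|\rangle\le\ln\sum_\sigma e^{-|\sigma|/2}-F(\omega)$, we conclude that $\E\langle|\sigma|\rangle\le CN$.

\emph{Upper bound.} Let $E$ be the set of directed links of $\sigma$ between different boxes, and let $m=|E|$. Such a link either has length at least $\sqrt R$ or starts within $\sqrt R$ of a box boundary. Hence $\E\langle m\rangle\le CN/\sqrt R$. If $m=0$, then $\sigma$ is already a tour $\sigma_Q$ of one box. Otherwise deleting $E$ leaves $m_Q$ paths in the box $Q$, with $\sum m_Q=m$. We complete them to a tour $\sigma_Q$, reversing paths when necessary.

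If $d=1$, let $\sigma_Q$ visit the sites in the order given by $\sigma$. Projecting $\sigma$ onto each interval $Q$ shows that $\sum|\sigma_Q|\le|\sigma|$. If $d\ge2$, then among $j\ge2$ paths in $Q$ two have endpoints within $CRj^{-1/d}$ of each other. Join them, repeat, and close the last path. The added length is at most $CR\sum m_Q^{1-1/d}\le CLm^{1-1/d}$, whose mean is at most $CNR^{-1/4}$.

The tour $\sigma$ can be recovered from the $\sigma_Q$, the set $E$, and the set of added links. The added links are among the at most $4m$ links of the $\sigma_Q$ that touch an endpoint of $E$. The Shannon entropies under the Gibbs measure therefore satisfy
\[
\Ent(\sigma)\le\sum_Q\Ent(\sigma_Q)+\Ent(E)+4\langle m\rangle .
\]
Apply the Gibbs variational inequality to $E$, with the weight $\prod_{(x,y)\in E}\theta e^{-|x-y|/R}$ and $\theta=1/(\rho R^{d+1})$. This gives
\[
\Ent(E)\le\langle m\rangle\ln\frac1\theta+\frac{\langle|\sigma|\rangle}R+\theta\sum_{i\ne j}e^{-|X_i-X_j|/R}.
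\]
The right side has mean at most $CNR^{-1/2}\ln(\rho R^d)$. The upper bound now follows from $F(\omega)=\Ent(\sigma)-\langle|\sigma|\rangle$ and $\Ent(\sigma_Q)-\langle|\sigma_Q|\rangle\le F(\omega\cap Q)$.
\end{proof}

Let $\bar n=\lfloor\rho R^d\rfloor$. Summing Eq.~(\ref{add}) gives $|A(R,n)-A(R,\bar n)|\le C|n-\bar n|\ln(n+\bar n)$. The number of sites in a box is binomial, with mean within $1$ of $\bar n$. Hence $\E F(\omega\cap Q)=A(R,\bar n)+O(\sqrt{\bar n}\ln\bar n)$. By Lemma~\ref{box}, the function $u(R)=A(R,\lfloor\rho R^d\rfloor)/(\rho R^d)$ satisfies
\[
|u(JR)-u(R)|\le e(R):=CR^{-1/4}\ln(\rho R^d).
\]
Passing to a common multiple gives $|u(R)-u(R')|\le e(R)+e(R')$ when $R/R'$ is rational. Since $u$ is right continuous, this holds for all large $R,R'$. So $u$ has a limit $u_\infty(\rho)$, and $|u(R)-u_\infty(\rho)|\le e(R)$. Take $R=\beta$ and use Eq.~(\ref{Phi}) and Stirling's formula. This proves Eq.~(\ref{scal}), with $\psi(\rho)=\ln(\alpha_d\rho)-1-u_\infty(\rho)$.

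\subsection{The crossover to the ground state}

We finish the proof of Theorem~\ref{t3} by considering three ranges of $\rho$.

\emph{Large $\rho$.} Given $\rho$, choose $\beta\in[\rho^5,2\rho^5]$ so that $N=\rho\beta^d$ is an integer. As $\rho\to\infty$, Theorem~\ref{t2} applies, and the error in Eq.~(\ref{scal}) is $o(1/\rho)$. Comparing the two formulas gives $\psi(\rho)\sim\gamma_d/\rho$.

Now take any sequence with $\beta\to\infty$ and $\rho\to\infty$. Where $\beta\le\rho^5$, Theorem~\ref{t2} gives Eq.~(\ref{second}). Where $\beta>\rho^5$, the error in Eq.~(\ref{scal}) is again $o(1/\rho)$, and Eq.~(\ref{second}) follows from the asymptotics of $\psi$. This proves (i).

\emph{Intermediate $\rho$.} Let $\rho$ range over a compact subset of $(0,\infty)$, on which the constants may now depend. Use Eq.~(\ref{flow}) with $n_0=\lceil N/2\rceil$. For $t\ge1/2$ and $N/2\le n\le2N$, the argument for Eq.~(\ref{low}) gives, for every $\omega$,
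\[
r(z)\ge c\,\#\big(\omega\cap B(z,1/\beta)\big).
\]
This count is binomial, with mean bounded above and away from zero. For large $N$ we therefore have $r(X)\ge2$ with probability at least $c$, and so $\phi_n(t)\ge c$. The integral in Eq.~(\ref{flow}) is thus at least $cN$. By Eq.~(\ref{jensen}), $D_{n_0}(t_0)\ge-C\ln N$.

Since $D_n(1)=n\Phi+\ln(n-1)!-A(\beta,n)$, Eqs.~(\ref{Phi}) and (\ref{add}) give $|D_{n+1}(1)-D_n(1)|\le C\ln n$ for $n\ge N/2$. Hence $\E D_{\nu_1}(1)=D_N(1)+O(\sqrt N\ln N)$, and for large $N$
\begin{equation}\label{pos}
D_N(1)\ge cN .
\end{equation}
In particular $\psi(\rho)>0$ for every $\rho$.

\emph{Small $\rho$.} Let $\rho\le1$, so that $\beta\ge N^{1/d}$. Measure lengths in the unit cube again, and let $L_N$ be the length of the shortest tour. Then
\[
0\le\ln\sum_\sigma e^{-\beta(|\sigma|-L_N)}\le N^{1/d}L_N+\ln\sum_\sigma e^{-N^{1/d}|\sigma|}.
\]
The right side has mean at most $CN$, because $\E L_N\le CN^{1-1/d}$ and the last sum has mean at most $C^N$. With Eq.~(\ref{Phi}) this gives, uniformly for $\rho\le1$,
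\begin{equation}\label{gs}
\frac{D_N(1)}N=\rho^{-1/d}\,\frac{\E L_N}{N^{1-1/d}}+\ln\rho+O(1).
\end{equation}
Letting $N\to\infty$ at fixed $\rho$ completes the proof of (ii).

For (iii) we pass to subsequences. If $\beta=o(N^{1/d})$, we may assume that $\beta$ is bounded or tends to infinity. Then $D_N(1)=o(N)$, by Theorem~\ref{t1} and Eq.~(\ref{Gt}) in the first case and by (i) in the second. Otherwise there is a subsequence along which $\rho$ stays in a compact subset of $(0,\infty)$ or tends to zero. Along it, $D_N(1)/N$ stays away from zero, by Eq.~(\ref{pos}) or Eq.~(\ref{gs}). \qed

\section{Conclusions}

For uniform sites in a cube, the integral equation of Dean, Lancaster and Majumdar gives $N^{-1}\E\ln Z_N$ exactly when the number $\rho$ of sites within a thermal length diverges. At low temperature its first correction is $\gamma_d/\rho$ per site. When $\rho$ is of order one the correction is of order one, and for small $\rho$ it is governed by the shortest tour. The proof rests on the observation that the cost of adding a site involves only $(I+K)^{-1}$, which stays bounded when the spectral gap of $K$ closes.

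Some models of Ref.~\cite{dlm} remain outside these results. The descent potential is not symmetric, the logarithmic potential is not Lipschitz, and Gaussian sites do not lie in a compact domain. The Maximum TSP and the harmonic potential on a bounded domain are covered only for bounded $|\beta|$. We have not optimized the exponents in the error terms, and we have no closed form for $\psi$.

\end{document}
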